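# THE ORDER OF BLOCKS IN PROXIMAL DECOMPOSITION OF MONOTONE INCLUSIONS: COMPLEXITY BOUNDS VIA FEEDBACK ARC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's hybrid proximal decomposition method works with two blocks and needs Lipschitz dependence between them in one direction only. We ask what replaces this condition for $m$ blocks, and whether it pays to keep changing their order. We consider monotone inclusions with continuous coupling and a separable multi-valued part. Let $\tau$ be the minimum weight of a feedback arc set in the digraph of scaled cross-block Lipschitz constants. A cyclic method guarantees a gap arbitrarily close to $\tau/N$ after $N$ sweeps. In high dimension, no deterministic method can guarantee less than $\tau/(4N)$, even if it selects a new order at the start of every sweep using everything it has learned. For deterministic methods that select each single block adaptively, we prove a lower bound in terms of the fractional relaxation of $\tau$. For two blocks with one-sided Lipschitz dependence, the optimal deterministic guarantee in high dimension is exactly $\tau/N$. It is attained by averaging Solodov's method with a suitable stepsize.

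*Keywords:* Maximal monotone operator; Decomposition; Gauss–Seidel method; Lower complexity bound; Feedback arc set

## 1 INTRODUCTION

Let $Z=Z_1\times\cdots\times Z_m$ be a product of Euclidean spaces, and let $T$ be a maximal monotone operator on $Z$. We are interested in solving

$$0\in T(z) \tag{1}$$

by working on one block of variables at a time.

For two blocks and $T(x,y)=F(x,y)\times(G(x,y)+H(y))$, Solodov [16] introduced the hybrid proximal decomposition method (HPDM), building on the schemes of Chen and Teboulle [1] and Tseng [18]. With the implicit choice of the splitting function, exact subproblems and a unit stepsize in the update, its iteration is

$$\begin{aligned}
0&\in\alpha\big(G(x^k,\hat y^k)+H(\hat y^k)\big)+\hat y^k-y^k,\\
0&\in\alpha F(x^{k+1},\hat y^k)+x^{k+1}-x^k,\\
y^{k+1}&=\hat y^k-\alpha\big(G(x^{k+1},\hat y^k)-G(x^k,\hat y^k)\big).
\end{aligned}\tag{2}$$

The convergence theorem of Ref. [16] is asymmetric: $G$ must be Lipschitz-continuous, while no such condition is placed on $F$. The reason is visible in (2). The second subproblem uses the new $y$, whereas the first has to use an old $x$. Thus only one of the two dependences is paid for, and the order of the blocks decides which.

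This suggests two questions. With $m$ blocks, which dependences must be paid for? And can a method pay less by changing the order as it learns about the problem?

To state the answers, let $T(z)=G(z)+H_1(z_1)\times\cdots\times H_m(z_m)$, where $G=(G_1,\dots,G_m)$. We assume the following:

- **(A1)** $G\colon Z\to Z$ is continuous and monotone;
- **(A2)** each $H_i$ is maximal monotone on $Z_i$;
- **(A3)** for $i\ne j$, the function $G_i$ is Lipschitz-continuous in $z_j$ with modulus $W_{ij}\in[0,\infty]$, uniformly in the other variables.

The value $W_{ij}=\infty$ imposes no condition. Nothing quantitative is assumed about the dependence of $G_i$ on $z_i$. Accuracy is measured by

$$\operatorname{gap}(z)=\sup\{\langle v,z-u\rangle \mid v\in T(u),\ \|u_i\|\le1\ \text{for all } i\}.$$

If $\operatorname{dom}T$ lies in the product of the unit balls, then $\operatorname{gap}(z)\le\varepsilon$ means that $0\in T^\varepsilon(z)$, where $T^\varepsilon$ is the enlargement used in Ref. [16]. Unit balls are only a normalization. For balls of radii $D_i$ and moduli $L_{ij}$, a change of variables gives $W_{ij}=D_iL_{ij}D_j$.

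Give the arc $j\to i$ of the complete digraph on $\{1,\dots,m\}$ the weight $W_{ij}$. A *feedback arc set* is a set of arcs that meets every directed cycle. Let $\tau$ be the least weight of such a set. Equivalently, $\tau$ is the minimum of $\sum_{i<j}W_{ij}$ over all numberings of the blocks. Its fractional relaxation is

$$\tau^*=\max\Big\{\sum_C y_C\ \Big|\ y\ge0,\ \sum_{C\ni(j\to i)}y_C\le W_{ij}\ \text{for all } i\neq j\Big\}\le\tau, \tag{3}$$

where $C$ ranges over the directed cycles. Unless stated otherwise, $\tau<\infty$.

In Section 2 we extend (2) to a cyclic method whose guaranteed gap after $N$ sweeps is arbitrarily close to $\tau/N$. Our main results, in Section 3, are the lower bounds below. They concern deterministic methods that visit each block at most $N$ times, in spaces of sufficiently large dimension. A visit may include many evaluations and subproblem solutions for the block visited.

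| Choice of blocks | Lower bound on the worst-case gap |
|---|---|
| any sequence fixed in advance | $\tau/(2N+2)$ |
| a new order at the start of each sweep | $\tau/(4N)$ |
| fully adaptive | $\tau^*/(2N+2)$ |
| fully adaptive, if $W_{ji}\ge3W_{ij}$ for all $i<j$ | $\tau/(N+1)$, and $\tau/N$ if $m=2$ |

In particular, reordering at every sweep gains at most a factor of four over the best fixed order. The difficulty is that the hard problem must be built before the later orders are known. We overcome it by dividing $\tau$ among the blocks in one way that suits every order (Lemma 3.2).

We now turn to earlier work. Monteiro and Svaiter [10] proved an $O(1/N)$ ergodic bound for two blocks that involves one cross-block modulus. Song and Diakonikolas [17] analysed a cyclic method for $m$ blocks in a given order, with a constant obtained by triangular truncation. Our algorithm uses their operator extrapolation (see also Refs. [5,9]) and treats each block implicitly. The upper bound is a fairly direct development of these ideas.

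Lower bounds for two-block saddle problems appear in Refs. [13,19]. Luo, Rodomanov and Stich [8] determine, up to a constant, the communication complexity of two-agent saddle problems for gradient-span methods. For several agents they give an upper bound to which every interacting pair contributes. The multiblock lower bounds of Ref. [12] also concern span methods, and are matched when the coupling consists of disjoint pairs. To our knowledge, lower bounds that account for the choice of order under a general matrix $W$ are new, as is the exact two-block value. From the literature we borrow the resisting oracle [11], time-expanded networks [3], the duality behind the core of a game [15], and a rounding idea of Kleinberg and Tardos [6].

As for notation, $z_{-i}$ collects the blocks of $z$ other than $z_i$, and $\mathbf 1$ is a vector of ones. For $q\in\mathbb R^m$ we write $q(S)=\sum_{i\in S}q_i$. The norm of a matrix is its spectral norm. The normal cone operator of the unit ball of $Z_i$ is $\mathcal N_i$.

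## 2 THE CYCLIC DECOMPOSITION SCHEME

Number the blocks so that $\tau=\sum_{i<j}W_{ij}$, and put

$$r_i=\sum_{j>i}W_{ij},\qquad c_i=\sum_{j<i}W_{ji}.$$

Then $\sum_i r_i=\sum_i c_i=\tau$.

**ALGORITHM 2.1** *Choose $\eta\ge0$ such that $\gamma_i:=r_i+c_i+\eta>0$ for all $i$. Set $z^0=0$ and $s^0=0$. For $k=1,2,\dots$, perform the following steps.*

`Sweep.` *For $i=1,\dots,m$, find $z_i^k$ and $h_i^k\in H_i(z_i^k)$ such that*

$$0=G_i(z^{k,i})+h_i^k+\gamma_i(z_i^k-z_i^{k-1})+s_i^{k-1}, \tag{4}$$

*where $z^{k,i}=(z_1^k,\dots,z_i^k,z_{i+1}^{k-1},\dots,z_m^{k-1})$.*

`Correction.` *Define $s_i^k=G_i(z^k)-G_i(z^{k,i})$ for each $i$.*

By (A1) and (A2), each subproblem (4) has a unique solution. The vector $s_i^k$ is first needed when block $i$ is visited in sweep $k+1$, and it can be computed then. So each sweep visits each block once.

**THEOREM 2.1** *Under (A1)–(A3), the average $\bar z^N=(z^1+\dots+z^N)/N$ satisfies*

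$$\operatorname{gap}(\bar z^N)\le\frac{\tau+m\eta/2}{N}.$$

*If $\eta>0$ and $Z^*:=T^{-1}(0)\ne\emptyset$, then $\{z^k\}$ converges to a point of $Z^*$. If, in addition, there is $\kappa>0$ such that $\operatorname{dist}(z,Z^*)\le\kappa\|v\|$ whenever $v\in T(z)$ and $\|v\|$ is small enough, then the convergence is R-linear.*

*Proof* Let $d^k=z^k-z^{k-1}$, $d^0=0$, and $v^k=G(z^k)+h^k\in T(z^k)$. By (4),

$$v_i^k=s_i^k-s_i^{k-1}-\gamma_id_i^k. \tag{5}$$

By (A3), $\|s_i^k\|\le\sum_{j>i}W_{ij}\|d_j^k\|$. Hence, for every $w\in Z$,

$$|\langle s^k,w\rangle|\le\frac12\sum_i\big(r_i\|w_i\|^2+c_i\|d_i^k\|^2\big). \tag{6}$$

Define

$$V_k(u)=\frac12\sum_i\big(\gamma_i\|z_i^k-u_i\|^2+c_i\|d_i^k\|^2\big)-\langle s^k,z^k-u\rangle .$$

Then (6) gives $V_k(u)\ge\frac\eta2\|z^k-u\|^2$. Using (5), and then (6) for $s^{k-1}$ with $w=d^k$, we obtain

$$\begin{aligned}
\langle v^k,z^k-u\rangle
&=V_{k-1}(u)-V_k(u)-\langle s^{k-1},d^k\rangle-\frac12\sum_i\big(c_i\|d_i^{k-1}\|^2+(\gamma_i-c_i)\|d_i^k\|^2\big)\\
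&\le V_{k-1}(u)-V_k(u)-\frac\eta2\|d^k\|^2 .
\end{aligned}\tag{7}$$

Let $v\in T(u)$, with $\|u_i\|\le1$ for all $i$. Monotonicity and summation of (7) yield

$$N\langle v,\bar z^N-u\rangle\le V_0(u)\le\frac12\sum_i\gamma_i=\tau+\frac{m\eta}2,$$

which is the first assertion.

Now let $\eta>0$ and $u\in Z^*$. The left-hand side of (7) is nonnegative. Therefore $V_k(u)$ is nonincreasing, $\{z^k\}$ is bounded and $d^k\to0$. It follows that $s^k\to0$ and $v^k\to0$. Since the graph of $T$ is closed, any accumulation point $z^*$ of $\{z^k\}$ lies in $Z^*$. The nonincreasing sequence $V_k(z^*)$ tends to zero along a subsequence, so it tends to zero, and $z^k\to z^*$.

Finally, put $U_k=\inf_{u\in Z^*}V_k(u)$. By (7), $\frac\eta2\|d^k\|^2\le U_{k-1}-U_k$. By (5), (6) and the error bound, there is $K>0$ such that for all large $k$,

$$U_k\le K\big(\|d^k\|^2+\|d^{k-1}\|^2\big)\le\frac{2K}{\eta}(U_{k-2}-U_k).$$

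Thus $U_k$ tends to zero at a geometric rate. The same holds for $\|d^k\|$, and hence for $\|z^k-z^*\|$. ∎

## 3 LOWER BOUNDS

We first specify the methods. A *call* to block $i$ is one of two requests:

- an evaluation of $G_i(z)$ at any chosen $z$;
- the solution $x$ of $0\in G_i(x,z_{-i})+H_i(x)+\gamma(x-w)$ for any chosen $z_{-i}$, $w\in Z_i$ and $\gamma>0$.

A *visit* is a finite sequence of calls to one block. Visits are numbered $1,2,\dots$ in the order in which they occur. A *deterministic method* chooses the blocks, the calls and its output as arbitrary functions of the previous answers. No span condition is imposed. We assume that, whatever the answers, it visits each block at most $N\ge1$ times and makes at most $Q$ calls in total. The number $Q$ affects only the dimension of the hard problems.

A method *plans in $B$ batches* if its visits form at most $B$ consecutive groups, and the sequence of blocks in each group is chosen when that group begins. A sequence fixed in advance has $B=1$. Choosing a new permutation for each of $N$ sweeps has $B=N$.

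We call a problem *elementary* if it satisfies (A1)–(A3), $G$ is affine, and $H_i=\mathcal N_i$ for all $i$. Such a problem has a solution, because its domain is compact.

### 3.1 From Flows to Monotone Operators

A *network* for a run of a method is a finite set of nodes and links. Each node $a$ belongs to a block and has a *date* $t(a)$, which is either the number of a visit to that block or $\infty$. It also has a *supply* $g_a\ge0$. Each link $a\to b$ carries a flow $f\ge0$ and is either *one-way* or *skew*. It contributes, respectively,

$$f\begin{pmatrix}1&0\\-2&1\end{pmatrix}\qquad\text{or}\qquad f\begin{pmatrix}0&1\\-1&0\end{pmatrix} \tag{8}$$

to the rows and columns $(a,b)$ of a matrix $M$ indexed by the nodes.

The quadratic forms of the matrices in (8) are $f(\xi_a-\xi_b)^2$ and $0$. Both matrices send $(1,1)$ to $(f,-f)$. Consequently, $M$ is monotone, $\langle M\mathbf 1,\mathbf 1\rangle=0$, and $(M\mathbf 1)_a$ is the net outflow from $a$. Let $M^{ij}$ be the submatrix with rows in block $i$ and columns in block $j$.

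**LEMMA 3.1** *Suppose that a network is assigned to every possible run of a deterministic method, with at most $n$ nodes in each block and with total supply $\Phi$. Suppose that the following conditions hold.*

- **(N1)** *$(M\mathbf 1)_a=g_a$ whenever $t(a)<\infty$.*
- **(N2)** *$\|M^{ij}\|\le W_{ij}$ for $i\ne j$.*
- **(N3)** *If $M_{ba}\ne0$, the block of $b$ has no visit $t$ with $t(a)\le t<t(b)$. If $g_b\ne0$, it has no visit $t<t(b)$.*
- **(N4)** *The nodes of date at most $t$, and the restrictions of $M$ and $g$ to them, are determined when visit $t$ begins.*

*If $\dim Z_i\ge2Q+n+1$ for all $i$, then on some elementary problem the output $z$ of the method has $\operatorname{gap}(z)\ge\Phi/n$.*

*Proof* Put $\rho=n^{-1/2}$. We run the method, assigning along the way a unit vector $e_a\in Z_i\subset Z$ to each node $a$ of block $i$.

When visit $t$ begins, choose the vectors of the nodes of date $t$. Take them orthogonal to each other, to the vectors chosen before, and to all vectors that have occurred in calls or answers. Answer the calls of this visit using $H_i=\mathcal N_i$ and

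$$G^t(z)=\sum_{t(b)\le t}\Big(\sum_{t(a)\le t}M_{ba}\langle e_a,z\rangle-\rho g_b\Big)e_b .$$

This operator is available by (N4). It is monotone, because it comes from a principal submatrix of $M$.

When the method stops, choose the vectors of the nodes of infinite date in the same way, and also orthogonal to the output. A call and its answer involve at most two vectors of each $Z_i$, so the dimension suffices for all these choices.

Define $G$ by the formula for $G^t$ with the sums taken over all nodes. By (N2), the resulting problem is elementary. We claim that it produces the answers we gave.

Consider a call to block $i$ in visit $t$. Let $z'$ be its evaluation point, or the point $(x,z_{-i})$ formed with the answer if the call is a subproblem. Then $\langle e_a,z'\rangle=0$ whenever $t(a)>t$. If $b$ belongs to block $i$ and $t(b)>t$, then (N3) gives $g_b=0$ and $M_{ba}=0$ for all $a$ with $t(a)\le t$. Hence $G_i(z')=G^t_i(z')$. Since subproblems have unique solutions, the claim follows.

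Now take $u=\rho\sum_ae_a$. Then $\|u_i\|\le1$ for all $i$, so $G(u)\in T(u)$. Moreover,

$$G(u)=\rho\sum_b(M\mathbf 1-g)_b\,e_b .$$

By (N1), only nodes of infinite date contribute to this sum. Thus $G(u)$ is orthogonal to the output $z$, and

$$\operatorname{gap}(z)\ge\langle G(u),z-u\rangle=-\rho^2\langle M\mathbf 1-g,\mathbf 1\rangle=\Phi/n. \qquad ∎$$

### 3.2 Methods That Plan in Batches

We shall construct a flow of value $\tau/2$ one batch at a time. At the end of each batch, the flow must be distributed among the blocks so that it can pass through any next batch. The following lemma provides this distribution.

For $S\subset\{1,\dots,m\}$, let $\tau_S$ be the least weight of a set of arcs that meets every directed cycle containing a vertex of $S$.

**LEMMA 3.2** *There exists $q\in\mathbb R^m_+$ such that $\sum_iq_i=\tau$ and $q(S)\le\tau_S$ for every $S$.*

*Proof* Maximize $\sum_iq_i$ subject to $q\ge0$ and $q(S)\le\tau_S$ for all $S$. The constraint for the whole vertex set shows that the optimal value is at most $\tau$. By linear programming duality, it remains to prove that

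$$\sum_S\lambda_S\tau_S\ge\tau\quad\text{whenever}\quad\lambda\ge0\ \text{ and }\ \sum_{S\ni i}\lambda_S\ge1\ \text{ for all } i .$$

For each $S$, fix a set of arcs $E_S$ that attains $\tau_S$. Put $\Lambda=\sum_S\lambda_S$, and draw $S_1,S_2,\dots$ independently with probabilities $\lambda_S/\Lambda$. Let $\nu_i$ be the first index $k$ with $i\in S_k$. Then $\mathbb E\nu_i\le\Lambda$. Let $E$ consist of the arcs $j\to i$ that belong to $E_{S_k}$ for some $k\le\nu_i$.

Given a cycle, let $k$ be the least $\nu_i$ among its vertices. The cycle meets $S_k$, so it has an arc in $E_{S_k}$. By the choice of $k$, this arc lies in $E$. Hence $E$ is almost surely a feedback arc set.

On the other hand, the event $\{\nu_i\ge k\}$ is independent of $S_k$. For $e=(j\to i)$ we therefore have

$$\mathbb P(e\in E)\le\sum_{k\ge1}\mathbb P(\nu_i\ge k)\,\mathbb P(e\in E_{S_k})\le\sum_{S:\,e\in E_S}\lambda_S .$$

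So the expected weight of $E$, which is at least $\tau$, is at most $\sum_S\lambda_S\tau_S$. ∎

**THEOREM 3.1** *Consider a deterministic method that visits each block at most $N$ times, makes at most $Q$ calls and plans in $B\ge1$ batches. If $\dim Z_i\ge2Q+N+B+1$ for all $i$, then on some elementary problem its output satisfies*

$$\operatorname{gap}(z)\ge\frac{\tau}{2(N+B)} .$$

*Proof* Fix $q$ as in Lemma 3.2. A run without visits is regarded as one empty batch. All links in this proof are one-way.

*The network of one batch.* Create a node for each visit of the batch. Its *position* $\pi(a)$ and its date are both the number of that visit. For each block, also create a *terminal* node. Its position is $\infty$. Its date is the first visit to that block after the batch, or $\infty$ if there is none.

Within the batch, order the nodes of each block by position. Let $\pi^-(a)$ be the position of the node preceding $a$, with $\pi^-(a)=0$ if $a$ is the first node of its block. There are two kinds of links.

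- A *return link* of infinite capacity goes from each node to the preceding node of the same block, if there is one.
- A *cross link* of capacity $W_{ij}/2$ goes from a node $a$ of block $j$ to a node $b$ of block $i\ne j$ whenever

$$\pi^-(a)\le\pi^-(b)<\pi(a)\le\pi(b). \tag{9}$$

For given $i$ and $j$, condition (9) allows at most one $b$ for each $a$, and at most one $a$ for each $b$. So the cross links from block $j$ to block $i$ form a matching.

*Existence of the flow.* We claim that some flow within these capacities takes in $q_i/2$ at the first node of block $i$ and delivers $q_i/2$ at its terminal node, for every $i$.

Join a source to the first nodes, and the terminal nodes to a sink, by arcs of capacities $q_i/2$. By the max-flow min-cut theorem, it suffices to show that every cut has capacity at least $\tau/2$.

Let $A$ be the source side of a cut of finite capacity. Because of the return links, $A$ contains an initial segment of the nodes of each block. Let $\ell_i$ be the largest position in this segment for block $i$, with $\ell_i=0$ if the segment is empty. Put $S=\{i\mid0<\ell_i<\infty\}$. If $i\notin S$, then the source arc or the sink arc of block $i$ is cut. These arcs contribute at least $(\tau-q(S))/2$.

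Suppose that $\ell_j>\ell_i$. Let $a$ be the first node of block $j$ with $\pi(a)>\ell_i$, and let $b$ be the first node of block $i$ with $\pi(b)\ge\pi(a)$. Then $a\in A$, $b\notin A$, and

$$\pi^-(a)\le\ell_i\le\pi^-(b)<\pi(a)\le\pi(b).$$

Thus a cross link from block $j$ to block $i$ is cut.

The set $\{j\to i\mid\ell_j>\ell_i\}$ meets every cycle through $S$. Indeed, along a cycle that avoids this set, $\ell$ is nondecreasing and hence constant. But a finite positive value of $\ell$ is the number of a visit, and so belongs to only one block. The cut cross links therefore contribute at least $\tau_S/2\ge q(S)/2$, which proves the claim. We fix one such flow for each possible batch.

*Joining the batches.* Connect the terminal node of block $i$ in each batch to the first node of block $i$ in the next batch, by a link with flow $q_i/2$. The two ends of this link have the same date. Put supply $q_i/2$ at the first node of block $i$ in the first batch. Each block now has at most $N+B$ nodes, and $\Phi=\tau/2$.

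We verify the conditions of Lemma 3.1. The net outflow equals the supply everywhere, except at the terminal nodes of the last batch. These have infinite date, so (N1) holds.

For $i\ne j$, the matrix $M^{ij}$ has at most one nonzero entry in each row and column. By (8), its entries have absolute value at most $W_{ij}$. This gives (N2).

For (N3), note that the only off-diagonal entry created by a one-way link $a\to b$ is $M_{ba}$. For return links and connecting links, $t(b)\le t(a)$, so there is nothing to check. For a cross link into block $i$, the date $t(b)$ is the first visit to block $i$, in this or a later batch, whose number exceeds $\pi^-(b)$. The date $t(a)$ also lies in this or a later batch, or is infinite, and it exceeds $\pi^-(b)$. Hence block $i$ has no visit in $[t(a),t(b))$. Supplies are located at nodes whose date is the first visit to their block, or $\infty$ if the block is never visited. This proves (N3).

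Finally, a node of date at most $t$ belongs to a batch that has been planned by the time visit $t$ begins. If the node is terminal, its batch has ended and another has begun, so its outgoing connecting link is known. Thus (N4) holds, and Lemma 3.1 completes the proof. ∎

### 3.3 Fully Adaptive Methods

If the next block is revealed only one visit at a time, the preceding bound deteriorates, since $B$ can be as large as $mN$. In this case we send the flow around fixed cycles.

**THEOREM 3.2** *Consider any deterministic method that visits each block at most $N$ times and makes at most $Q$ calls. Let $\dim Z_i\ge2Q+N+2$ for all $i$. Then on some elementary problem its output satisfies*

- *(a) $\operatorname{gap}(z)\ge\tau^*/(2N+2)$;*
- *(b) $\operatorname{gap}(z)\ge\tau/(N+1)$, if $W_{ji}\ge3W_{ij}$ for all $i<j$;*
- *(c) $\operatorname{gap}(z)\ge\tau/N$, if $m=2$ and $W_{21}\ge3W_{12}$.*

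*Proof* Create one node for each visit, dated by that visit, and one node of infinite date in each block. Let weights $y_C\ge0$ on the directed cycles be given.

For each cycle $C$, fix one of its vertices, and put supply $y_C$ at the earliest node of that block. Starting there, form a path as follows. From a node $a$ of finite date, go to the earliest node of date greater than $t(a)$ in the next block of $C$. Stop on reaching a node of infinite date. Each step of the path is a link with flow $y_C$, whose type will depend only on the two blocks it joins.

Conditions (N1) and (N3) hold by construction. For a skew link $a\to b$, the additional entry $M_{ab}$ is harmless because $t(a)<t(b)$. When visit $t$ begins, we know which paths pass through each node of date at most $t$, and to which blocks they continue. This gives (N4).

Let $P^{ij}$ be the matrix of flows from block $j$ (columns) to block $i$ (rows). All links from a given node to block $i$ end at the same node, so the rows of $P^{ij}$ have disjoint supports. Each path enters a node at most once, which bounds the row sums. Hence

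$$\|P^{ij}\|\le\sum_{C\ni(j\to i)}y_C . \tag{10}$$

(a) Take $y$ equal to half of a solution of (3), and make all links one-way. Then $M^{ij}=-2P^{ij}$, and (N2) follows from (10). Apply Lemma 3.1 with $n=N+1$ and $\Phi=\tau^*/2$.

(b) Here $\tau=\sum_{i<j}W_{ij}$, since a feedback arc set contains one of the two arcs between each pair of vertices. For $i<j$, give the two-cycle on $\{i,j\}$ the weight $W_{ij}$, and use no other cycles. Make the links from block $j$ to block $i$ skew, and those from block $i$ to block $j$ one-way. By (8),

$$M^{ij}=-P^{ij},\qquad M^{ji}=(P^{ij})^\top-2P^{ji}.$$

By (10), $\|M^{ij}\|\le W_{ij}$ and $\|M^{ji}\|\le3W_{ij}\le W_{ji}$. Apply Lemma 3.1 with $n=N+1$ and $\Phi=\tau$.

(c) We may assume that the method makes at least one visit. The block $i$ that it visits first does not depend on the problem. In the construction of part (b), start the single path in the other block $j$, and delete all nodes that are not on the path.

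The path omits the first node of block $i$. It therefore has at most $N$ nodes in block $i$, of which at most $N-1$ have finite date. Every node of the path in block $j$, except the first, follows one of those. So the path has at most $N$ nodes in block $j$ as well, and Lemma 3.1 applies with $n=N$. ∎

*Remark 3.1* If $\tau=\infty$, the arcs of infinite weight contain a cycle. Apply Theorem 3.2(a) with an arbitrarily large weight on the arcs of this cycle and zero weight elsewhere. This shows that no deterministic method has a finite dimension-free guarantee. Together with Theorem 2.1, it follows that such a guarantee exists if and only if the unrestricted dependences form an acyclic digraph. This is the $m$-block form of the one-sided assumption of Ref. [16].

## 4 SOME SPECIAL CASES

### 4.1 Exact Optimality of the Two-Block Method

Consider problems satisfying Assumptions (A1)–(A4) of Ref. [16], in which $G(x,\cdot)$ is monotone and $G$ is Lipschitz-continuous in $x$ with modulus $L>0$. Take $y$ as the first block and $x$ as the second. Then $W_{12}=L$, $W_{21}=\infty$ and $\tau=L$.

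With $\eta=0$, Algorithm 2.1 has $\gamma_1=\gamma_2=L$ and $s_2^k=0$. Eliminating $y^k$ from (2) shows that the algorithm coincides with (2) for $\alpha=1/L$, with $z^{k+1}=(\hat y^k,x^{k+1})$. This stepsize is larger than those covered by the analysis in Ref. [16].

The proof of the gap estimate in Theorem 2.1 uses nothing about the last block except the solvability of its subproblem and the monotonicity of $T$. It therefore applies to the multi-valued $F$ of Ref. [16]. Conversely, elementary two-block problems satisfy all the assumptions just listed, with $\mathcal N_2$ included in $F$. Theorem 3.2(c) and rescaling now give the following result.

**COROLLARY 4.1** *On this class of problems, with the gap taken over balls of radii $D_x$ and $D_y$ around the starting point, the best dimension-free guarantee of a deterministic method that visits each block at most $N$ times is exactly*

$$\frac{L\,D_xD_y}{N}.$$

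*It is attained by the average of the points $(x^{k+1},\hat y^k)$, $0\le k<N$, generated by (2) in the scaled variables with $\alpha=1/(LD_xD_y)$.*

For $m$ blocks, suppose that only the moduli $W_{ij}$ with $i<j$ are finite. These are exactly the moduli that Algorithm 2.1 uses. By Theorem 3.2(b), the best deterministic guarantee then lies between $\tau/(N+1)$ and $\tau/N$.

### 4.2 When Full Adaptivity Does Not Help

Whenever $\tau^*=\tau$, Theorems 2.1 and 3.2(a) determine the best guarantee of all deterministic methods to within the factor $2(N+1)/N$. The equality holds if $W$ is symmetric, as one sees by using two-cycles in (3).

It also holds if the arcs of positive weight form a planar digraph. Indeed, by the theorem of Lucchesi and Younger [7], the minimum size of a feedback arc set in a planar digraph equals the maximum number of arc-disjoint directed cycles. Weights are handled by using parallel arcs and passing to the limit. For example, a directed ring with unit weights has $\tau=\tau^*=1$ for every $m$, although the sum of its moduli is $m$.

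For general $W$, it is known that $\tau\le O(\log m\,\log\log m)\,\tau^*$ [2,14]. This bounds what fully adaptive deterministic methods can gain over the best cyclic order. We do not know whether Theorem 3.2(a) remains true, up to an absolute constant, with $\tau$ in place of $\tau^*$. Our lower bounds do not address randomized methods.

Finally, under the Unique Games Conjecture it is NP-hard to approximate $\tau$ within any constant factor [4]. By Theorems 2.1 and 3.1, the best guarantee of deterministic methods that choose their order sweep by sweep lies between $\tau/(4N)$ and $\tau/N$. Under the same conjecture, that guarantee is therefore NP-hard to estimate from $W$ within any constant factor.
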